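\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp finite-sample bounds on the elimination of assets in variance optimization under an $\ell_1$ constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample variance of a portfolio of $N$ assets is minimized under a budget constraint and an asymmetric $\ell_1$ regularizer, on the basis of $T$ observations. For independent Gaussian returns and $N,T\to\infty$, a replica calculation of Kondor, Papp and Caccioli found that at most half of the assets are eliminated, and linked this to the critical ratio $N/T=2$. We prove a stronger statement, valid for all $N$ and $T$ and for every distribution that is invariant under changing the sign of an asset. The probability that the optimal variance is positive and at most $k$ assets are held does not exceed $\Pb(1+\mathrm{Bin}(N-1,\frac12)\le k)$. This is best possible for every $k\le T$ and every strength of the regularizer, and a version of it holds along the whole regularization path. For correlated Gaussian returns without short positions, the number of assets held is stochastically increasing in $T$ if and only if the true unconstrained optimum is long-only. Under the same condition, and for any strength of the regularizer, the largest fraction of assets eliminated in a large market is $1-1/r_c$, where $r_c$ is the critical ratio of that market.
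\end{abstract}

\section{Introduction}

This paper asks how sparse a minimum variance portfolio can be made by an $\ell_1$ regularizer. The covariance matrix of $N$ assets is estimated from $T$ observations, and unless $r=N/T$ is small the estimated weights fluctuate strongly. Common remedies are a ban on short positions \cite{JM}, an $\ell_1$ penalty \cite{Brodie}, and a bound on the gross exposure \cite{DeMiguel,Fan}. Each of them sets some weights to zero.

Kondor, Papp and Caccioli studied the ban in \cite{KPC0} and the general asymmetric penalty in \cite{KPC}. Their central finding is that the fraction $n_0$ of zero weights never exceeds $1/2$, and tends to $1/2$ at the critical ratio $r=2$, where the optimal in-sample variance vanishes. The result on $n_0$ was obtained by the heuristic replica method, for independent Gaussian returns and in the limit $N,T\to\infty$.

The critical point is well understood rigorously. For symmetric distributions it is given by Wendel's theorem \cite{Wendel}, as noted in \cite{KPC}; see \cite{DT,KT} for related distribution-free formulas. For correlated Gaussian returns it is given by the statistical dimension of a cone \cite{Gordon,ALMT}, and this threshold is universal in a wide class \cite{OT}. These results do not describe the support selected by the optimizer. For the lasso in regression, the size of the support is known asymptotically for correlated Gaussian designs \cite{CMW} and for designs with independent entries under tail conditions \cite{HS}. Its fluctuations and upper bounds on it are treated in \cite{BZ,Bellec}. The support of the long-only portfolio for a \emph{known} one-factor covariance matrix is studied in \cite{KS}. We know of no earlier distribution-free form of the bound $1/2$, and of no extension of it to correlated assets.

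Our results are instances of one principle: \emph{in distribution, the optimal portfolio holds at least as many assets as the number of observations needed to rule out a long-only portfolio of zero sample variance.} Theorem \ref{t1} proves this exactly for all sign-symmetric returns. It needs no moments and no independence, either between assets or in time, and it covers every convex cost of short selling. It also gives a bound when the strength of the regularizer is chosen from the data. Proposition \ref{sharp} shows that the theorem is sharp. Theorem \ref{t2} proves the principle exactly for correlated Gaussian returns under the ban on short positions, and identifies all covariance matrices for which it holds. Theorem \ref{t3} treats correlated returns with an arbitrary regularizer, up to an explicit lower order error. It turns the correspondence between $n_0=1/2$ and $r=2$ into the general relation $n_0^{\max}=1-1/r_c$.

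The proofs borrow several ideas. Averaging over sign changes goes back to Wendel, and we count sign patterns by the linear independence method of extremal set theory, as in \cite{FP}. Switching on a new observation continuously is a known algorithmic device \cite{GE}, and a wall-crossing method is applied to absorption probabilities in \cite{KT}. The link between the support and the Jacobian of the fitted values comes from the theory of degrees of freedom \cite{TT}. The change of variables in Appendix B is related to the Steiner formula for cones \cite{MT}.

Sec.~2 fixes the notation and collects some elementary facts. Sec.~3 presents the results, first for symmetric and then for correlated returns, and Sec.~4 summarizes them. The two longer derivations are in the Appendices.

\section{Preliminaries}

Let $X$ be the $T\times N$ matrix of returns, $N\ge2$, with columns $x_1,\dots,x_N$. The estimated covariance matrix is $C=X^\top X/T$. As in \cite{KPC}, portfolios lie in $H=\{w:\sum_iw_i=N\}$, and the \emph{simplex} is the set of $w\in H$ with $w\ge0$. Inequalities between vectors are meant entrywise, $\one$ is a vector of ones, and $w_i^\pm=\max(\pm w_i,0)$.

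On $H$ the asymmetric regularizer equals
\[
\eta_1\sum_iw_i^++\eta_2\sum_iw_i^-=N\eta_1+\eta\sum_iw_i^-,\qquad \eta=\eta_1+\eta_2 .
\]
After dropping the constant and dividing by $N$, the task is to minimize over $H$
\begin{equation}\label{obj}
f(w)=V(w)+R(w),\qquad V(w)=\frac{w^\top Cw}{N}=\frac{\|Xw\|^2}{NT},
\end{equation}
with $R(w)=\frac\eta N\sum_iw_i^-$. We call this the $\ell_1$ problem. We allow $0<\eta\le\infty$, where $\eta=\infty$ means that short positions are banned. A point $w$ of the simplex solves it if and only if $g=2Cw$ satisfies, for some $\mu$,
\begin{equation}\label{kkt}
g_i=\mu\quad\text{if }w_i>0,\qquad \mu\le g_i\le\mu+\eta\quad\text{if }w_i=0 .
\end{equation}

More generally, call a nonrandom $R:H\to[0,\infty]$ \emph{admissible} if it is convex, has compact sublevel sets and vanishes on the simplex. This includes gross exposure constraints and borrowing fees that depend on the asset. For admissible $R$ the minimum $f^*$ of \eqref{obj} is attained. Put
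\[
K=\text{the smallest number of nonzero weights in a minimizer},\qquad n_0=1-K/N .
\]
A lower bound on $K$ thus applies to every minimizer.

\begin{lemma}\label{l1}
(a) For admissible $R$, all minimizers $w^*$ have the same $u=Xw^*$, and
\begin{equation}\label{grad}
g_i:=\frac2T\ip{x_i}{u}\ \ge\ 2V(w^*)+R(w^*)\ \ge\ f^*\qquad\text{for all }i .
\end{equation}
(b) In the $\ell_1$ problem $K\le T+1$. If $\eta=\infty$ and $f^*>0$, then $K\le T$.
\end{lemma}

\begin{proof}
(a) The vector $u$ is unique because $\|\cdot\|^2$ is strictly convex. Let $e_i$ be the $i$-th basis vector and $w_\alpha=(1-\alpha)w^*+\alpha Ne_i$ for $0\le\alpha\le1$. Since $R$ is convex and $R(Ne_i)=0$,
\begin{equation}\label{move}
f(w_\alpha)\le(1-\alpha)^2V(w^*)+\alpha(1-\alpha)g_i+\alpha^2NC_{ii}+(1-\alpha)R(w^*).
\end{equation}
The right side equals $f^*$ at $\alpha=0$, so its derivative there is nonnegative. This is \eqref{grad}.

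(b) If a minimizer has at least $T+2$ nonzero weights, some $d\ne0$ carried by its support satisfies $Xd=0$ and $\sum_id_i=0$. In the directions $\pm d$ the function $f$ is affine, hence constant, until a weight vanishes. This gives a sparser minimizer. If $\eta=\infty$ and $f^*>0$, then $u/N\ne0$ is the point of $\mathrm{conv}(x_1,\dots,x_N)$ nearest to the origin. It lies in a face of dimension at most $T-1$, and Carath\'eodory's theorem gives $K\le T$.
\end{proof}

By \eqref{grad}, $f^*>0$ if and only if the optimal in-sample variance is positive. Call a sample \emph{degenerate} if $Xw=0$ for some $w$ in the simplex. In the $\ell_1$ problem this is equivalent to $f^*=0$. When observations arrive one by one, let $T_c$ be the first sample size at which the sample is not degenerate. It then stays nondegenerate.

A $k\times N$ sample is in \emph{general position} if any $\min(k,N)$ of its columns are linearly independent. Suppose that this holds almost surely for the first $k$ observations, and that their law is invariant under changing the sign of any column. Wendel's theorem \cite{Wendel} then states that
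\begin{equation}\label{wendel}
\Pb(T_c\le k)=p_N(k):=\frac1{2^{N-1}}\sum_{j=0}^{k-1}\binom{N-1}{j}
=\Pb\big(1+\mathrm{Bin}(N-1,\tfrac12)\le k\big).
\end{equation}

\section{Results for the number of assets held}

\subsection{Symmetric returns: a distribution-free bound}

For $s\in\{\pm1\}^N$ let $D_s=\mathrm{diag}(s)$. We say that $C$ is \emph{sign-symmetric} if $D_sCD_s$ has the law of $C$ for every $s$. This holds when the time series $x_i$ are independent and each has the law of $-x_i$. It continues to hold if the returns are multiplied by random volatilities that are independent of them, however these volatilities depend on one another. Only $C$ enters \eqref{obj}, and every positive semidefinite matrix is a Gram matrix. Hence $C$ may also be any other sign-symmetric positive semidefinite estimator, for example one shrunk towards the identity.

To treat all $\eta$ at once, we use the factor by which optimization improves on the riskiest single asset:
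\[
\Lambda=\frac{V_{\max}}{f^*}\in[1,\infty],\qquad V_{\max}=N\max_iC_{ii},
\]
with $\Lambda=\infty$ when $f^*=0$.

\begin{theorem}\label{t1}
Let $C$ be sign-symmetric and $1\le k\le N$.

(a) For every admissible regularizer,
\begin{equation}\label{main}
\Pb(f^*>0,\ K\le k)\le p_N(k).
\end{equation}
In particular, $\Pb(f^*>0,\ n_0\ge\frac12+x)\le e^{-2Nx^2}$ for all $x>0$.

(b) In the $\ell_1$ problem, for every integer $M\ge1$,
\[
\Pb\big(\text{there is }\eta\in(0,\infty]\text{ with }\Lambda(\eta)\le M\text{ and }K(\eta)\le k\big)\le M\,p_N(k).
\]
\end{theorem}

In general position $f^*=0$ forces $K\ge T+1$. Under the hypotheses of Wendel's theorem, \eqref{main} therefore reads
\begin{equation}\label{principle}
\Pb(K\le k)\le\Pb(T_c\le k)\qquad\text{for all }k\le T,
\end{equation}
which is the principle stated in the Introduction.

Part (b), with $M=\lfloor e^{Nx^2}\rfloor$, shows that tuning $\eta$ does not defeat the bound. For any choice of $\eta$ from the data, $n_0\le\frac12+o(1)$ in probability as soon as $\log\Lambda=o(N)$ in probability. This condition is mild. For instance, $f^*$ is at least the smallest eigenvalue of $C$, so for all $\eta$ the ratio $\Lambda$ is at most $N$ times the condition number of $C$.

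The proof has two ingredients. The first says that reversing eliminated assets always lowers the optimal cost by a definite amount.

\begin{lemma}\label{l2}
Let $f^*>0$ and let $w^*$ be a minimizer. Let $X'$ arise from $X$ by changing the signs of a nonempty set of columns outside the support of $w^*$. Then $\Lambda(X')\ge\Lambda(X)+1$.
\end{lemma}

\begin{proof}
We have $X'w^*=Xw^*$, and $V_{\max}$ is unchanged. Let $i$ be a reversed column. Inequality \eqref{move} does not use optimality, so it holds for the objective $f'$ of $X'$ with $-g_i$ in place of $g_i$. By \eqref{grad}, $-g_i\le-R(w^*)$. Therefore
\[
f'(w_\alpha)\le(1-\alpha)^2f^*+\alpha^2V_{\max}.
\]
At $\alpha=f^*/(f^*+V_{\max})$ the right side equals $(1/f^*+1/V_{\max})^{-1}$.
\end{proof}

The second ingredient limits the number of sign patterns that can behave in this way.

\begin{lemma}\label{l3}
Let $\mathcal F\subset\{\pm1\}^N$ satisfy $\mathcal F=-\mathcal F$. Suppose that each $s\in\mathcal F$ has a set $S(s)\subset\{1,\dots,N\}$ with $1\le|S(s)|\le k$, and a label $\ell(s)=\ell(-s)\in[0,\infty]$. Suppose also that $\ell(s')>\ell(s)$ whenever $s'\in\mathcal F\setminus\{s\}$ agrees with $s$ on $S(s)$. Then $|\mathcal F|\le2^Np_N(k)$.
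\end{lemma}

\begin{proof}
Define polynomials in $y\in\{\pm1\}^N$ by
\[
q_s(y)=\prod_{i\in S(s)}\frac{1+s_iy_i}{2},\qquad Q_s(y)=q_s(y)+(-1)^{k-1}q_s(-y).
\]
Only multilinear monomials of degrees $k-1,k-3,\dots$ occur in $Q_s$. By Pascal's rule their number is
\[
\binom N{k-1}+\binom N{k-3}+\dots=\sum_{j=0}^{k-1}\binom{N-1}j .
\]
Since $S(s)$ is nonempty, $Q_s(s)=1$. If $s'\in\mathcal F\setminus\{s,-s\}$ and $Q_s(s')\neq0$, then $s'$ or $-s'$ agrees with $s$ on $S(s)$, so $\ell(s')>\ell(s)$. List the $|\mathcal F|/2$ elements of $\mathcal F$ with first coordinate $1$ in order of nondecreasing label. The matrix $(Q_s(s'))$ is then triangular with unit diagonal. These $|\mathcal F|/2$ polynomials are thus linearly independent, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Fix $X$ and consider the $2^N$ samples $XD_s$. The patterns $s$ and $-s$ give the same optimization problem. By sign symmetry it suffices to bound, for each fixed $X$, the fraction of patterns for which the event occurs.

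(a) Let $\mathcal F$ be the set of patterns with $f^*>0$ and $K\le k$. Take for $S(s)$ the support of a sparsest minimizer, and put $\ell(s)=\Lambda(XD_s)$. Lemma \ref{l2} verifies the hypothesis of Lemma \ref{l3}, and \eqref{main} follows. The exponential bound is Hoeffding's inequality for the binomial variable in \eqref{wendel}.

(b) For $j=1,\dots,M$, let $\mathcal F_j$ be the set of patterns for which some $\eta$ gives $K\le k$ and $j\le\Lambda<j+1$. For $s\in\mathcal F_j$ choose such a value $\eta(s)=\eta(-s)$, and let $S(s)$ be the support of a sparsest minimizer at $\eta(s)$. If $s'\in\mathcal F_j\setminus\{s\}$ agrees with $s$ on $S(s)$, Lemma \ref{l2} gives
\[
\Lambda(XD_{s'},\eta(s))\ge j+1>\Lambda(XD_{s'},\eta(s')).
\]
As $\Lambda$ is nonincreasing in $\eta$, this implies $\eta(s')>\eta(s)$. Apply Lemma \ref{l3} with $\ell(s)=\eta(s)$ and sum over $j$.
\end{proof}

Symmetry cannot be replaced by independence and zero mean. If the returns are independent, centered and equal to $1$ with probability $1-\epsilon$, then $\Pb(f^*>0,K=1)\to1$ as $\epsilon\to0$.

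\subsection{A nearly riskless asset: sharpness}

The bound \eqref{main} cannot be lowered even within the Gaussian model of \cite{KPC}. When one asset is nearly riskless, the problem reduces to nonnegative least squares. The binomial law that then appears is familiar from one-sided testing \cite{Kudo}.

\begin{proposition}\label{sharp}
Fix $N$, $T$, $\eta\in(0,\infty]$ and $1\le k\le\min(N,T)$. Let the returns be independent centered Gaussians, with standard deviation $\sigma$ for the first asset and $1$ for the others. Then in the $\ell_1$ problem $\Pb(f^*>0,K\le k)\to p_N(k)$ as $\sigma\to0$.
\end{proposition}

\begin{proof}
Write $x_1=\sigma\xi$. For $J\subset\{2,\dots,N\}$ with $|J|\le k-1$, let $X_J$ be the corresponding columns, let $y$ minimize $\|\xi+X_Jy\|$, and put $\rho=\xi+X_Jy$. Almost surely $\rho\ne0$. Let $E_J$ be the event that the $N-1$ numbers
\[
y_j\quad(j\in J),\qquad \ip{x_i}\rho\quad(i\notin J\cup\{1\})
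\]
are all positive. They are almost surely nonzero, and reversing one of $x_2,\dots,x_N$ reverses only the corresponding number. Hence $\Pb(E_J)=2^{1-N}$. The events are disjoint. Indeed, on $E_J$ the vector $\rho$ is the point of $\xi+\mathrm{cone}(x_2,\dots,x_N)$ nearest to the origin, and $J=\{i\ge2:\ip{x_i}\rho=0\}$.

On $E_J$ let $w$ minimize $V$ among the portfolios carried by $J\cup\{1\}$, and write $w_J=N\sigma y'$. Then
\[
Xw/(N\sigma)=\xi+(X_J-\sigma\xi\one^\top)y' ,
\]
so $y'\to y$ and $Xw/(N\sigma)\to\rho$ as $\sigma\to0$. In particular $w$ lies in the simplex for small $\sigma$. On $J\cup\{1\}$ the entries of $g=2Cw$ have the common value $\mu=g_1=O(\sigma^2)$. For the other $i$, the ratio $g_i/\sigma$ has a positive limit. Thus \eqref{kkt} holds for small $\sigma$, and then $f^*>0$ and $K\le k$. By Fatou's lemma the lower limit of the probability is at least $\sum_J\Pb(E_J)=p_N(k)$. Theorem \ref{t1} gives the opposite inequality.
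\end{proof}

\subsection{Correlated assets without short positions}

From now on the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The true unconstrained optimum is proportional to $\Sigma^{-1}\one$. It is long-only when
\begin{equation}\label{long}
\Sigma^{-1}\one\ge0 ,
\end{equation}
which is automatic for independent assets. The law of $T_c$ now depends on the correlations. Nevertheless \eqref{principle} survives, and \eqref{long} is exactly the condition for it.

\begin{theorem}\label{t2}
Let $\eta=\infty$, and write $K_T$ for the value of $K$ with $T$ observations. The following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma^{-1}\one\ge0$.
\item[(ii)] $\Pb(K_{T+1}\le k)\le\Pb(K_T\le k)$ for all $T,k\ge1$.
\item[(iii)] $\Pb(K_T\le k)\le\Pb(T_c\le k)$ for all $T\ge k\ge1$.
\end{itemize}
For $T=k$ the two sides of (iii) are equal.
\end{theorem}

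\begin{proof}
The main implication, (i)$\Rightarrow$(ii), is proved in Appendix A. By general position and Lemma \ref{l1}(b), the events $\{K_k\le k\}$ and $\{T_c\le k\}$ coincide almost surely. This gives the last assertion and (ii)$\Rightarrow$(iii).

Suppose that (i) fails. With probability tending to one as $T\to\infty$, the vector $C^{-1}\one$ has a negative entry. A minimizer with full support would be a positive multiple of this vector, so $\Pb(K_T\le N-1)\to1$. On the other hand, the kernel of the first $N-1$ observations is the image under $\Sigma^{-1/2}$ of a uniformly distributed line. It meets the simplex with positive probability. Hence $\Pb(T_c\le N-1)<1$, and (iii) fails.
\end{proof}

\subsection{The critical ratio of a correlated market}

Let $\Pi$ be the Euclidean projection onto the cone $\mathcal C=\Sigma^{1/2}\mathbb R_+^N$. The statistical dimension \cite{ALMT} of this cone is
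\[
\delta=\E\|\Pi z\|^2,\qquad z\sim\mathcal N(0,I_N).
\]
It depends only on the correlation matrix, and equals $N/2$ for independent assets. The next bound, proved in Appendix B, involves neither the sample size, nor the regularizer, nor the conditioning of $\Sigma$.

\begin{theorem}\label{t3}
Assume \eqref{long}. For all $N$ and $T$, every admissible regularizer and every $x>0$,
\[
\Pb\big(f^*>0,\ \sqrt K\le\sqrt\delta-5-4x\big)\le3e^{-x^2/2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $N,T\to\infty$ with $N/T\to r\in(0,\infty)$, along markets that satisfy \eqref{long} and $N/\delta\to r_c<\infty$. Consider the $\ell_1$ problem with any nonrandom sequence of values $\eta\in(0,\infty]$. If $r>r_c$, then $\Pb(f^*=0)\to1$. If $r<r_c$, then with probability tending to one $f^*>0$ and
\begin{equation}\label{sandwich}
1-\frac1r-o(1)\ \le\ n_0\ \le\ 1-\frac1{r_c}+o(1).
\end{equation}
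\end{corollary}

\begin{proof}
If $r>r_c$, then $K\le T+1$ shows that $\{f^*>0\}$ is the event of Theorem \ref{t3} for some $x$ of order $\sqrt N$. If $r<r_c$, Gordon's bound, recalled in \eqref{escape} below, gives $\Pb(f^*=0)\to0$. The left inequality in \eqref{sandwich} is $K\le T+1$. The right one is Theorem \ref{t3} with $x=N^{1/4}$.
\end{proof}

The location of the threshold is due to \cite{Gordon,ALMT}; the new part is the upper bound in \eqref{sandwich}. The two sides meet as $r\uparrow r_c$, so $1-1/r_c$ is exactly the largest fraction of assets eliminated below the critical point. Independent assets give $r_c=2$ and the value $1/2$ predicted in \cite{KPC}.

As an example, take $N/2$ independent pairs of assets with unit variances and correlation $\varrho\in(-1,1)$ within each pair. Condition \eqref{long} holds. Each pair contributes a planar cone of angle $\arccos\varrho$, whose statistical dimension is $\frac12+\frac1\pi\arccos\varrho$. The largest eliminated fraction is therefore
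\[
n_0^{\max}=\frac12+\frac{\arcsin\varrho}{2\pi}.
\]
For $\varrho=1/2$ it equals $7/12$, and $r_c=12/5$.

\section{Summary}

The rule that $\ell_1$ eliminates at most half of the assets depends neither on Gaussian returns nor on a large-system limit. Sign symmetry alone gives a binomial bound for every sample size and every convex cost of short selling, and a nearly riskless asset shows that this bound is optimal. The binomial variable is the one that describes the critical sample size, which explains why $n_0=1/2$ and $r=2$ occur together. In correlated Gaussian markets with a long-only true optimum both numbers change, but the relation $n_0^{\max}=1-1/r_c$ persists.

For correlated returns we have proved the exact inequality \eqref{principle} only when short positions are banned. For finite $\eta$, Theorem \ref{t3} allows a loss of order $\sqrt\delta$ assets, and we do not know whether the exact inequality holds. The replica formulas of \cite{KPC} for the estimation error are neither used nor proved here.

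\appendix

\section{Adding one observation: proof of Theorem \ref{t2}}

We assume (i) and prove (ii). If $k\ge N$ or $k>T$, then $\Pb(K_T\le k)=1$. So let $k\le\min(T,N-1)$.

Let $X$ have $T+1$ rows, and give the last row the weight $\theta\in[0,1]$:
\[
D(\theta)=\mathrm{diag}(1,\dots,1,\theta),\qquad W=X^\top D(\theta)X .
\]
Throughout, $S$ is a set of assets with $1\le|S|\le k$. Almost surely every $W_{SS}$ is positive definite for all $\theta\in[0,1]$. Define the following functions of $\theta$:
\[
y^S=W_{SS}^{-1}\one,\qquad v^S=D(\theta)X_Sy^S,\qquad d^S_j=\ip{x_j}{v^S}-1\quad(j\notin S).
\]
Note that $X_S^\top v^S=\one$, so $v^S\ne0$. Let $a_S$ be the indicator of $y^S>0$, let $b_S$ be the indicator of $d^S>0$, and put
\[
I(\theta)=\sum_{1\le|S|\le k}a_S(\theta)\,b_S(\theta).
\]

\paragraph{Step 1: generic samples.}
By Cramer's rule and the Schur formula, $y_j^S\det W_{SS}$ and $d_j^S\det W_{SS}$ are, up to sign, determinants of a fixed matrix plus $\theta$ times a matrix of rank at most one. They are therefore affine in $\theta$. Hence $\{\theta:a_S=1\}$ is an interval, whose endpoints $\theta_S^-\le\theta_S^+$ depend only on $X_S$. If it is empty, put $\theta_S^\pm=0$.

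Given $X_S$, the other columns have a joint density. So almost surely no $d_j^S$ vanishes at $0$, $1$ or $\theta_S^\pm$, and each has at most one zero. That zero is determined by $X_S$ and $x_j$. Conditioning on these shows that, almost surely,
\begin{equation}\label{generic}
\text{no two entries of }d^S\text{ vanish at the same }\theta .
\end{equation}
For $|S|<k$ and $j\notin S$, block elimination gives
\begin{equation}\label{pivot}
y_j^{S\cup\{j\}}=-\frac{d_j^S}{W_{jj}-W_{jS}W_{SS}^{-1}W_{Sj}},
\end{equation}
with a positive denominator. Since also $y^S>0$ for $|S|=1$, no entry of any $y^S$ vanishes at $0$ or $1$. Thus $I$ is piecewise constant, with finitely many pieces, and continuous at $0$ and $1$.

Let $\theta\in\{0,1\}$. If $a_Sb_S=1$, then by \eqref{kkt} a multiple of $y^S$, extended by zeros, is a minimizer, and $S$ is the set on which $g$ is smallest. By Lemma \ref{l1}(a) this happens for at most one $S$. Conversely, a minimizer with support $S$, $|S|\le k$, has positive variance, so $\mu>0$ in \eqref{kkt}. This gives $y^S>0$ and $d^S\ge0$, hence $a_Sb_S=1$. Consequently
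\begin{equation}\label{ends}
\E I(0)=\Pb(K_T\le k),\qquad \E I(1)=\Pb(K_{T+1}\le k).
\end{equation}

\paragraph{Step 2: cancellation of jumps.}
By a jump we mean the right limit minus the left limit. Suppose that $a_Sb_S$ jumps at $\theta_0\in(0,1)$. At $\theta_0$ we then have $y^S\ge0$ and $d^S\ge0$, and at least one of these entries is zero. Let $S_0\ne\emptyset$ be the support of $y^S(\theta_0)$. At $\theta_0$ we have $v^{S_0}=v^S$, so $d_j^{S_0}=0$ for $j\in S\setminus S_0$ and $d_j^{S_0}=d_j^S$ for $j\notin S$. By \eqref{generic} exactly one entry $d_j^{S_0}$ vanishes, and the others are positive. Thus $S=S_0$ or $S=S_0\cup\{j\}$.

If $|S_0|<k$, both of these sets occur in $I$. Near $\theta_0$ their terms are, by \eqref{pivot}, the indicators of $d_j^{S_0}>0$ and of $d_j^{S_0}<0$. Their jumps cancel. The remaining jumps have $S=S_0$ and $|S|=k$, and they are precisely the jumps of $b_S$ inside $(\theta_S^-,\theta_S^+)$. Summing them gives
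\begin{equation}\label{flux}
I(1)-I(0)=\sum_{|S|=k}\big(b_S(\theta_S^+)-b_S(\theta_S^-)\big).
\end{equation}

\paragraph{Step 3: the sign of the remaining terms.}
First, $\|v^S(\theta)\|$ is nonincreasing in $\theta$. Indeed, for $\theta>0$ the vector $v^S$ minimizes $\|v\|^2+\lambda v_{T+1}^2$ subject to $X_S^\top v=\one$, where $\lambda=1/\theta-1$. Let $v$ and $v'$ be the minimizers for $\lambda>\lambda'\ge0$. Adding the two optimality inequalities gives $|v_{T+1}|\le|v'_{T+1}|$. The inequality for $\lambda'$ then gives $\|v'\|\le\|v\|$. The case $\theta=0$ follows by continuity.

Next, write $X_{S^c}=X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}+Z$. The matrix $Z$ is independent of $X_S$, and its rows are independent $\mathcal N(0,\tilde\Sigma)$ vectors, where $\tilde\Sigma$ is the Schur complement of $\Sigma_{SS}$. Then
\[
d^S=Z^\top v^S-c,\qquad c=\one-\Sigma_{S^cS}\Sigma_{SS}^{-1}\one .
\]
If $\theta$ is a function of $X_S$, it follows that $\E[b_S(\theta)\mid X_S]=\pi_S(1/\|v^S(\theta)\|)$, where
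\[
\pi_S(t)=\mathrm{const}\cdot\int_{\zeta>0}\exp\Big(-\tfrac12(\zeta+tc)^\top\tilde\Sigma^{-1}(\zeta+tc)\Big)\,d\zeta .
\]
Block inversion and (i) give $\tilde\Sigma^{-1}c=(\Sigma^{-1}\one)_{S^c}\ge0$. For each $\zeta>0$ the integrand is therefore nonincreasing in $t\ge0$. Hence every term of \eqref{flux} has nonpositive expectation. Together with \eqref{ends} this proves (ii). \qed

\section{General regularizers: proof of Theorem \ref{t3}}

We use two standard Gaussian tools. An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathrm{Var}\,F\le L^2$ and $\Pb(F\le\E F-Lx)\le e^{-x^2/2}$. In particular $\sqrt\delta-1\le\E\|\Pi z\|\le\sqrt\delta$.

The second tool is Gordon's inequality \cite{Gordon}, in the form given in \cite{TOH}. Let $A$ and $B$ be compact sets of vectors and let $\psi$ be continuous on $A\times B$. Let the matrix $\Gamma$ and the vectors $z,z'$ have independent standard Gaussian entries. Then
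\begin{align}
&\Pb\Big(\min_{a\in A}\max_{b\in B}\big[\ip a{\Gamma b}+\psi(a,b)\big]\le0\Big)\nonumber\\
&\qquad\le2\,\Pb\Big(\min_{a\in A}\max_{b\in B}\big[\|a\|\ip zb+\|b\|\ip{z'}a+\psi(a,b)\big]\le0\Big).\label{gordon}
\end{align}

Write $X=\Xi\Sigma^{1/2}$ with $\Xi$ standard Gaussian. The sample is degenerate exactly when $\Xi$ annihilates a unit vector of $\mathcal C$. Apply \eqref{gordon} to $\Xi^\top$, with $A$ the unit vectors of $\mathcal C$, $B$ the unit sphere and $\psi=0$. The probability of degeneracy is then at most $2\Pb(\|z'\|\le\|\Pi z\|)$, where now $z'\in\mathbb R^T$ and $z\in\mathbb R^N$. Concentration gives the known bound
\begin{equation}\label{escape}
\Pb(\text{degenerate})\le2\exp\big(-(\sqrt T-\sqrt\delta-1)^2/4\big)\qquad\text{if }\sqrt T\ge\sqrt\delta+1 .
\end{equation}

\paragraph{Step 1: a regression form.}
Let $w^\circ=N\Sigma^{-1}\one/(\one^\top\Sigma^{-1}\one)$. By \eqref{long} it lies in the simplex. Multiplying $X$ by a constant and $R$ by its square, we may assume that $e=\Sigma^{1/2}w^\circ$ is a unit vector. Then $\ip e{\Sigma^{1/2}w}=\frac1N\sum_iw_i$ for every $w$. Put
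\[
\varepsilon=\Xi e,\qquad G=\Xi(I-ee^\top).
\]
The vector $\varepsilon$ is standard Gaussian and independent of $G$, and $Xw=\varepsilon+G\Sigma^{1/2}w$ on $H$. With $u$ as in Lemma \ref{l1}, let $m=\varepsilon-u$. This vector minimizes $\frac12\|\varepsilon-m\|^2+h(m)$, where
\[
h(m)=\frac{NT}2\inf\{R(w):w\in H,\ -G\Sigma^{1/2}w=m\}.
\]
The function $h$ depends only on $G$. It is convex, lower semicontinuous and nonnegative, and the choice $w=w^\circ$ shows that $h(0)=0$. Since $u\in\partial h(m)$,
\begin{equation}\label{mu}
\ip mu\ge h(m)-h(0)\ge0 .
\end{equation}
We show that $K$ is unlikely to be much smaller than $\|m\|^2$, and then that $\|m\|^2$ is unlikely to be much smaller than $\delta$.

\paragraph{Step 2: comparing $K$ with $\|m\|^2$.}
Fix $G$. The map $\varepsilon\mapsto m$ is a proximal map, hence $1$-Lipschitz and the gradient of a convex function \cite{Moreau}. Almost everywhere its Jacobian $J$ is therefore symmetric, with eigenvalues in $[0,1]$.

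On the set of $\varepsilon$ for which some minimizer is carried by a given $S$, the vector $m$ lies in a fixed subspace of dimension at most $|S|$. A Lipschitz map has zero derivative almost everywhere on its zero set. Applying this to the component of $m$ orthogonal to that subspace, for each $S$, gives $\mathrm{rank}\,J\le K$ almost everywhere.

For $0<\theta\le1$ let $\Psi(\varepsilon)=\varepsilon-(1-\theta)m=u+\theta m$. This map is Lipschitz, and it is injective because $(1-\theta)m$ is a contraction. Its Jacobian determinant is at least $\theta^K$. By \eqref{mu},
\[
\|\varepsilon\|^2-\|\Psi(\varepsilon)\|^2=(1-\theta^2)\|m\|^2+2(1-\theta)\ip mu\ge(1-\theta^2)\|m\|^2 .
\]
The change of variables formula now gives
\[
1\ge\int(2\pi)^{-T/2}e^{-\|\Psi(\varepsilon)\|^2/2}\det\big(I-(1-\theta)J\big)\,d\varepsilon
\ge\E\big[\theta^Ke^{(1-\theta^2)\|m\|^2/2}\,\big|\,G\big].
\]
For $0<\kappa\le t$ take $\theta=\kappa/t$. Markov's inequality and $\log(t/\kappa)\le t/\kappa-1$ yield
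\begin{equation}\label{step2}
\Pb(\sqrt K\le\kappa,\ \|m\|\ge t)\le\exp\Big(\kappa^2\log\frac t\kappa-\frac{t^2-\kappa^2}2\Big)\le e^{-(t-\kappa)^2/2}.
\end{equation}

\paragraph{Step 3: comparing $\|m\|^2$ with $\delta$.}
Let $t>0$, and suppose that $f^*>0$ and $\|m\|\le t$. By \eqref{grad}, $u\ne0$ and $\ip{x_i}u\ge\|u\|^2/N$ for all $i$. Taking nonnegative combinations gives $\ip{\Xi c}u\ge\|u\|^2\ip ec$ for all $c\in\mathcal C$. Since $\Xi c=Gc+\ip ec\varepsilon$, the unit vector $a=u/\|u\|$ satisfies
\begin{equation}\label{dual}
\ip a{Gc}+\ip ec\ip ma\ge0\qquad\text{for all }c\in\mathcal C .
\end{equation}
Let $d(a)$ be the distance from $\varepsilon$ to the line $\mathbb Ra$. As $\varepsilon-m$ lies on this line, $\|m\|^2=\ip ma^2+d(a)^2$. Define
\begin{gather*}
A=\{a:\|a\|=1,\ d(a)\le t\},\qquad B=\{c-\ip ec e:c\in\mathcal C,\ \|c\|=1\},\\
\psi(a,b)=-\sqrt{t^2-d(a)^2}\,\sqrt{1-\|b\|^2}.
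\end{gather*}
On $\mathcal C$ we have $\ip ec\ge0$, so $\ip ec=\sqrt{1-\|b\|^2}$ when $b\in B$ corresponds to $c$. Thus \eqref{dual} implies
\[
\min_{a\in A}\max_{b\in B}\big[-\ip a{Gb}+\psi(a,b)\big]\le0 .
\]
Given $\varepsilon$, the sets $A,B$ and the function $\psi$ are fixed, and $-G$ acts on $e^\perp\supset B$ as a standard Gaussian matrix. So \eqref{gordon} applies conditionally on $\varepsilon$.

To bound its right side, put $\hat\varepsilon=\varepsilon/\|\varepsilon\|$. The component of $a$ orthogonal to $\hat\varepsilon$ has norm $d(a)/\|\varepsilon\|\le1$. Therefore
\[
|\ip{z'}a|\le|\ip{z'}{\hat\varepsilon}|+d(a)+\big|\|z'\|-\|\varepsilon\|\big| .
\]
By Cauchy--Schwarz, $\|b\|d(a)-\psi(a,b)\le t$. Hence the min-max on the right of \eqref{gordon} is at least
\[
\max_{c\in\mathcal C,\ \|c\|=1}\ip zc-t-Y,\qquad
Y=|\ip ze|+|\ip{z'}{\hat\varepsilon}|+\big|\|z'\|-\|\varepsilon\|\big| .
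\]
The positive part of the maximum over $c$ is $\|\Pi z\|$, and $t+Y>0$. Averaging over $\varepsilon$ gives
\[
\Pb(f^*>0,\ \|m\|\le t)\le2\,\Pb(\|\Pi z\|-Y\le t).
\]
By the rotation invariance of $z'$, we may replace $\hat\varepsilon$ in $Y$ by a fixed unit vector. Then $\|\Pi z\|-Y$ is a Lipschitz function of $(z,z',\varepsilon)$ with constant $\sqrt{4+4+1}=3$. Its mean is at least $\sqrt\delta-1-2\sqrt{2/\pi}-\sqrt2\ge\sqrt\delta-5$. Consequently, if $t=\sqrt\delta-5-3x$ is positive,
\begin{equation}\label{step3}
\Pb(f^*>0,\ \|m\|\le t)\le2e^{-x^2/2}.
\end{equation}

Finally put $\kappa=\sqrt\delta-5-4x$. If $\kappa\le0$, the event in Theorem \ref{t3} is empty, because $K\ge1$. Otherwise add \eqref{step2} and \eqref{step3} with $t=\kappa+x$. \qed

\end{document}
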